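# Stalling and the Exact Damping Threshold of a Two-parameter Family of Conjugate Gradient Methods without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouaziz and Laskri stated that a two-parameter family of conjugate gradient methods with Wu's stepsize converges on κ-strongly convex functions with τ-Lipschitz gradient when the damping factor satisfies δ < κ/τ. We show that this is false. For every strongly convex quadratic, every starting point whose gradient is nonzero and not an eigenvector of the Hessian, and every sufficiently small δ, some member of the family converges to a nonstationary point. We then determine what can be guaranteed. For constant parameters (μ, ω) ≠ (0, 0) and 0 < δ < 1, the method converges on all strongly convex quadratics if and only if δ ≤ δ\*(μ, ω), an explicit algebraic function. For general strongly convex functions and correction weight 0 ≤ γ ≤ 1/3, the condition δ ≤ (1−μ)κ/(3τ) gives linear convergence. For every ratio τ/κ ≥ 2, this fails if 1/3 is replaced by a large absolute constant.

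**Key Words:** Unconstrained optimization, Conjugate gradient methods, Fixed stepsize formula, Counterexample, Sharp threshold.

**Contents:** 1. Introduction. 2. Properties of the stepsize and the directions. 3. Limits of global convergence of the two-parameter family. 4. A numerical example and discussion.

## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is $\kappa$-strongly convex and $\nabla f$ is $\tau$-Lipschitz. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The two-parameter family of conjugate gradient methods is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$
$$\beta_k=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-\mu-\omega)\|g_k\|^2+\mu\, d_k^Ty_k-\omega\, g_k^Td_k. \tag{1.3}$$
The parameters lie in $T=\{(\mu,\omega):\mu,\omega\ge0,\ \mu+\omega<1\}$. The vertices $(0,0)$, $(1,0)$ and $(0,1)$ of this triangle correspond to the Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey methods.

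Sun and Zhang [8] replaced the line search by the formula $\alpha_k=-\delta g_k^Td_k/d_k^TQ_kd_k$, with positive definite matrices $Q_k$. Chen and Sun [2] applied it to the family (1.3). Wu [9] removed the matrices by taking
$$\alpha_k=-\delta\,g_k^Td_k/E_f(x_k,d_k), \tag{1.4}$$
where, with $\varphi(t)=f(x+td)$,
$$E_f(x,d)=\varphi'(1)-\varphi'(0)+\gamma\big[6(\varphi(0)-\varphi(1))+3(\varphi'(0)+\varphi'(1))\big].$$
Bouaziz and Laskri [1, Theorem 3.6] state that (1.2)–(1.4) gives $\liminf\|g_k\|=0$ for all parameters in $T$. For $\tau>\kappa$ their conditions are
$$0<\delta<\frac\kappa\tau,\qquad 0<\gamma<\frac{\kappa-\delta\tau}{3(\tau-\kappa)}. \tag{1.5}$$

Their proof relies on the relation $g_k^Td_k=-c\|g_k\|^2$ with $0<c<1-\mu-\omega$. The algorithm does not enforce this relation, and it fails at $k=1$. One might expect the gap to be harmless, because (1.4) takes a negative step along an ascent direction and $f$ still decreases. Other authors avoid ascent directions by changing the method. Labat and Idier [5] reverse the sign of such a direction, and Zhu [10] uses a different family that always gives sufficient descent. The nonconvergence examples of Powell [7] and Diao [4] use line searches and nonconvex functions, so they do not settle the question.

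Say that a run *stalls* if it is defined for all $k$ and $x_k$ converges to a point where $\nabla f\ne0$. We prove three results. All the examples have constant $\mu$ and $\omega$.

**(a) The exact threshold on quadratics (Theorem 3.3).** For $\omega>0$, let $u$ be the unique positive root of
$$\omega^2u^3(1+u)=(1+\mu u)(1+\mu u+\omega u)(1+\mu u-\omega u^2), \tag{1.6}$$
and put
$$\delta^*(\mu,\omega)=\frac{1+\mu u-\omega u^2}{(1+u)(1+\mu u)}. \tag{1.7}$$
Put $\delta^*(\mu,0)=0$ for $0<\mu<1$. If $0<\delta\le\delta^*$, the method converges linearly on every strongly convex quadratic. If $\delta^*<\delta<1$, it stalls on one, whose dimension and condition number depend on $\mu,\omega,\delta$.

**(b) No small δ is safe for the whole family (Theorem 3.7).** Fix a strongly convex quadratic and a starting point whose gradient is nonzero and not an eigenvector of the Hessian. For every sufficiently small $\delta$, some member of the family stalls. Thus [1, Theorem 3.6] fails for every $\tau>\kappa$, and no smaller bound on $\delta$ in terms of $\kappa$ and $\tau$ alone repairs it.

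**(c) A correction of the right order (Theorems 3.5 and 3.8).** For $0\le\gamma\le1/3$, the condition $\delta\le(1-\mu)\kappa/(3\tau)$ gives linear convergence. For every ratio $\tau/\kappa\ge2$ there are stalled runs with $\delta\le K(1-\mu)\kappa/\tau$, where $K$ is an absolute constant.

Section 2 contains the basic identities and the mechanism of stalling. Section 3 proves the theorems. Section 4 gives a small explicit example and discusses the scope of the results.

## 2. Properties of the stepsize and the directions

Throughout, $0<\delta<1$.

**Assumption 2.1.** *There are constants $0<\kappa\le\tau$ such that $f$ is $\kappa$-strongly convex and $\nabla f$ is $\tau$-Lipschitz on $\mathbb R^n$.*

**Lemma 2.2.** *If $\nabla f$ is Lipschitz, then*
$$E_f(x,d)=\int_0^1\big(1+\gamma(6t-3)\big)\varphi''(t)\,dt. \tag{2.1}$$
*Under Assumption 2.1 and $0\le\gamma\le1/3$, it follows that $\kappa\|d\|^2\le E_f(x,d)\le\tau\|d\|^2$.*

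**Proof.** Integration by parts gives (2.1). The weight has integral one, and it is nonnegative for $0\le\gamma\le1/3$. □

For the rest of this section let $f(x)=\frac12x^TAx$, with $A$ positive definite, and write $\|v\|_A^2=v^TAv$. Then $E_f(x,d)=\|d\|_A^2$ for every $\gamma$. Put
$$\rho=1-\delta,\qquad a=1-\mu-\omega,\qquad b=\omega+\mu\delta,$$
$$\theta(c)=\frac{\delta c}{a+bc},\qquad F(c)=1+\frac{\rho c}{a+bc}.$$
Along a run we use the quantities
$$N_k=\|g_k\|^2,\qquad p_k=-g_k^Td_k,\qquad c_k=\frac{p_k}{N_k},\qquad \theta_k=\theta(c_k),\qquad h_k=g_k^TAd_k,$$
$$\lambda_k=-\frac{h_k}{\|d_k\|_A^2},\qquad \chi_k=\delta c_k\lambda_k,\qquad r_k=1-\frac{g_{k+1}^Tg_k}{N_{k+1}}.$$
Let $P_k$ be the $A$-orthogonal projection onto the line spanned by $d_k$, and let $\sigma_k=\|P_kg_{k+1}\|_A^2/\|g_{k+1}\|_A^2\in[0,1]$.

**Lemma 2.3.** *Suppose that $g_k\ne0$ and $d_k\ne0$. Then $g_{k+1}\ne0$ and*
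$$D_k=aN_k+bp_k,\qquad f(x_k)-f(x_{k+1})=\frac{\delta(2-\delta)p_k^2}{2\|d_k\|_A^2},\qquad g_{k+1}^Tg_k=(1-\chi_k)N_k. \tag{2.2}$$
*If $\chi_k<1$, then*
$$-\frac{\chi_k}{1-\chi_k}\le r_k<1. \tag{2.3}$$
*If $D_k\ne0$, then*
$$d_{k+1}=-g_{k+1}+\theta_kP_kg_{k+1}, \tag{2.4}$$
$$p_{k+1}=N_{k+1}+\rho\beta_kp_k,\qquad c_{k+1}=1+r_k\big(F(c_k)-1\big). \tag{2.5}$$
*If moreover $\theta_k<1$, then $h_{k+1}<0$ and*
$$\frac{\|d_{k+1}\|_A^2}{\|g_{k+1}\|_A^2}=1-\sigma_k+(1-\theta_k)^2\sigma_k,\qquad \lambda_{k+1}=\frac{1-\sigma_k+(1-\theta_k)\sigma_k}{1-\sigma_k+(1-\theta_k)^2\sigma_k}. \tag{2.6}$$
*In that case $d_{k+1}\ne0$, and $\lambda_{k+1}$ lies between $1$ and $1/(1-\theta_k)$.*

**Proof.** We have $\alpha_k=\delta p_k/\|d_k\|_A^2$ and $y_k=\alpha_kAd_k$. Hence $d_k^Ty_k=\delta p_k$ and $g_k^Ty_k=-\chi_kN_k$, and (2.2) follows.

Also $g_{k+1}^Td_k=-\rho p_k$. So $g_{k+1}\neq0$ when $p_k\ne0$, while $g_{k+1}=g_k$ when $p_k=0$. The Cauchy–Schwarz inequality gives $N_{k+1}\ge(1-\chi_k)^2N_k$, and hence (2.3).

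Next,
$$\beta_kd_k=\frac{\delta p_k}{D_k}\,\frac{g_{k+1}^TAd_k}{\|d_k\|_A^2}\,d_k,$$
which is (2.4). Multiplying $d_{k+1}=-g_{k+1}+\beta_kd_k$ by $-g_{k+1}^T$ gives (2.5). Finally, (2.4) gives the $A$-orthogonal decomposition
$$-d_{k+1}=(I-P_k)g_{k+1}+(1-\theta_k)P_kg_{k+1},$$
from which the remaining claims follow. □

The next lemma produces stalled runs by a shooting argument of the classical Ważewski type. For use in Theorem 3.8, it allows the damping factor to depend on the state.

**Lemma 2.4.** *Let the matrix $A$, the pair $(\mu,\omega)\in T\setminus\{(0,0)\}$, and a state $(g_m,d_m)$ with $h_m<0$ depend continuously on a parameter $s$ in a metric space. Let step $k$ use a damping factor $\delta_k=\delta(s,g_k,d_k)$, where this function is continuous for $g_k,d_k\neq0$ and takes values in a compact subset of $(0,1)$. Continue the run from index $m$ as long as*
$$p_k<0<D_k. \tag{2.7}$$
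*Let $U$ be the set of $s$ for which (2.7) first fails through $p_k\ge0$, and $V$ the set for which it first fails through $D_k\le0$.*

*Then $U$ and $V$ are disjoint and open. For $s\notin U\cup V$ the run stalls, and from index $m$ on, $f(x_k)$ strictly decreases while $\|g_k\|$ strictly increases. In particular, every connected set of parameters that meets both $U$ and $V$ contains a stalled run.*

**Proof.** Suppose that (2.7) holds and $h_k<0$. Then $\alpha_k<0$, so
$$g_{k+1}^TAd_k=h_k+\alpha_k\|Ad_k\|^2<h_k<0.$$
Hence $g_{k+1}^Ty_k>0$ and $\beta_k>0$. Moreover,
$$N_{k+1}=N_k+2\alpha_kh_k+\|y_k\|^2>N_k,\qquad h_{k+1}=-\|g_{k+1}\|_A^2+\beta_kg_{k+1}^TAd_k<\beta_kh_k. \tag{2.8}$$
By induction, $h_k<0$ up to and including the first index at which (2.7) fails. In particular, these directions are nonzero.

The sets are disjoint because $p_k\ge0$ implies $D_k>0$. An exit through a strict inequality persists for nearby $s$, so only the two cases of equality need attention.

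* Suppose that the exit has $p_k=0$. Then $D_k>0$, the next step is continuous in $s$, and it gives $p_{k+1}=N_k>0$. Nearby parameters therefore exit into $U$ at index $k$ or $k+1$.
* Suppose that the exit has $D_k=0$. Then $p_k<0$, and $g_{k+1}^Ty_k>0$ as above. Along nearby parameters with $D_k>0$ we have $\beta_k\to+\infty$. By (2.5), $p_{k+1}\to-\infty$ while $N_{k+1}$ stays bounded, so $D_{k+1}<0$. Nearby parameters therefore exit into $V$ at index $k$ or $k+1$.

Now let $s\notin U\cup V$. Since $p_{k+1}<0$, (2.5) gives $|p_{k+1}|<(1-\delta_k)\beta_k|p_k|$. Together with (2.8), this yields
$$\frac{|p_{k+1}|}{|h_{k+1}|}<(1-\delta_k)\frac{|p_k|}{|h_k|}.$$
The values $f(x_k)$ strictly decrease by (2.2), so $g_k$ is bounded. Furthermore,
$$\|x_{k+1}-x_k\|_A=\frac{\delta_k|p_k|}{\|d_k\|_A}\le\|g_k\|_A\frac{|p_k|}{|h_k|}.$$
The steps thus decay geometrically and $x_k$ converges. The limit is nonstationary because $N_k\ge N_m>0$. □

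## 3. Limits of global convergence of the two-parameter family

### The exact threshold on quadratics

Fix $(\mu,\omega)\in T\setminus\{(0,0)\}$, so that $a,b>0$. The condition $D_k>0$ means $c_k>-a/b$. Both $F$ and $\theta$ are strictly increasing on $(-a/b,\infty)$.

The polynomial $(c-1)(a+bc)-\rho c$ is positive at $-a/b$ and negative at $0$ and $1$. Hence $F$ has two fixed points $C_-\in(-a/b,0)$ and $C>1$, and
$$c-F(c)=\frac{b(c-C_-)(c-C)}{a+bc},\qquad b(C-1)(1-C_-)=\rho. \tag{3.1}$$
Define
$$X=\frac{\delta C}{1-\theta(C)},\qquad X_0=\frac{1-C_-}{C-C_-}\in(0,1),$$
with $X=+\infty$ if $\theta(C)=1$. The number $X_0$ is characterized by
$$1-(C-1)\frac{X_0}{1-X_0}=C_-. \tag{3.2}$$

**Lemma 3.1.** *We have $\delta C\le1$ and $\theta(C)\le1$, with equality exactly when $\omega=0$. For $\omega>0$, equation (1.6) has a unique positive root. Finally, $X\le X_0$ if and only if $\delta\le\delta^*(\mu,\omega)$.*

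**Proof.** Put $u=C-1$, $v=1+\mu u$ and $z=\delta C$. The fixed point equation $u(a+bC)=\rho C$ rearranges to
$$z=1-\omega u^2/v. \tag{3.3}$$
Also $1-\theta(C)=(1-z)/\rho$. This proves the first claim and shows that $X=\rho z/(1-z)$. If $\omega=0$, then $X=\infty$ and $\delta^*=0$, so we are done.

Let $\omega>0$. By (3.1), $X_0=\rho/(\rho+bu^2)$. Using $\delta u=\rho-(1-z)$, we get
$$\rho+bu^2=\rho+(1-z)v+\mu u\big(\rho-(1-z)\big)=1-z+\rho v.$$
Thus $X\le X_0$ is equivalent to $\rho zv\le(1-z)^2$. By (3.3), $\rho=u(v+\omega u)/(v(1+u))$, and the inequality becomes
$$\Big(\frac vu\Big)^2\,\frac{v+\omega u}{u}\,\Big(1-\frac{\omega u^2}{v}\Big)\le\omega^2(1+u). \tag{3.4}$$

Let $u_0$ be the positive root of $\omega u^2=1+\mu u$. On $(0,u_0)$, the left side of (3.4) decreases from $+\infty$ to $0$ and the right side increases. For $u\ge u_0$ the left side is nonpositive. So equality, which is (1.6), holds at exactly one positive point $u^*$, and (3.4) means $u\ge u^*$.

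Finally, $\delta=(1-\omega u^2/v)/(1+u)$ is a decreasing bijection from $(0,u_0)$ onto $(0,1)$. Hence $u\ge u^*$ means $\delta\le\delta^*$. □

To show that the bounds of Lemma 2.3 can be approached, we use tridiagonal matrices that reveal one coordinate per step, as in the standard lower bounds for first-order methods [6]. Let $e_j$ be the coordinate vectors and take
$$A=I+\sum_{j=1}^{n-1}\ell_jq_jq_j^T,\qquad q_j=e_j+t_je_{j+1},\qquad \ell_j,t_j>0,\qquad x_1=A^{-1}e_1. \tag{3.5}$$
Then $g_k,d_k\in\operatorname{span}(e_1,\dots,e_k)$, and these vectors depend only on the pairs $(\ell_j,t_j)$ with $j<k$. We may therefore choose the pairs successively and fix $n$ at the end.

**Lemma 3.2.** *Suppose that the pairs with $j<k$ have been chosen, and that $p_j\ne0$ and $D_j>0$ for $j\le k$.*

*(i) For fixed $\ell_k$, we have $c_{k+1}\to F(c_k)$ as $t_k\to\infty$.*

*(ii) Suppose that $1\le c_k<C$, and let $\chi<1$ satisfy*
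$$\delta F(c_k)<\chi<\frac{\delta F(c_k)}{1-\theta_k}.$$
*Set $\ell_{k+1}=t_{k+1}=1$. There is a choice of $\ell_k$ for which, as $t_k\to\infty$,*
$$c_{k+2}\to1-\big(F(F(c_k))-1\big)\frac{\chi}{1-\chi}.$$

**Proof.** (i) Let $B=I+\sum_{j<k}\ell_jq_jq_j^T$ and $z_k=e_k^Td_k$. Then
$$Ad_k=Bd_k+\ell_kz_kq_k,\qquad \|d_k\|_A^2=d_k^TBd_k+\ell_kz_k^2.$$
Hence
$$g_{k+1}=v+Gt_ke_{k+1},\qquad G=\alpha_k\ell_kz_k, \tag{3.6}$$
where $G$ and $v\in\operatorname{span}(e_1,\dots,e_k)$ do not depend on $t_k$. Since $z_1=-1$ and $z_{j+1}=-\alpha_j\ell_jt_jz_j$, we have $G\ne0$. Therefore $N_{k+1}\to\infty$ while $g_{k+1}^Tg_k$ is fixed. So $r_k\to1$, and (2.5) gives (i).

(ii) Write $t=t_k$. By Lemma 3.1, $0<\theta_k<1$. From (3.6),
$$\|g_{k+1}\|_A^2=\ell_kG^2t^4+O(t^2),\qquad g_{k+1}^TAd_k=\ell_kz_kGt^2+O(1).$$
Consequently
$$\sigma_k\to\frac{\ell_kz_k^2}{d_k^TBd_k+\ell_kz_k^2}.$$
By the choice of $\ell_k$, this limit can be any number in $(0,1)$. By (2.6), the limit of $\lambda_{k+1}$ can then be any number in $(1,1/(1-\theta_k))$. Using (i), choose $\ell_k$ so that $\chi_{k+1}\to\chi$.

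It remains to show that $g_{k+2}$ is asymptotically parallel to $g_{k+1}$. We have $\beta_k=O(t^2)$ and $z_{k+1}=-Gt$. Hence $d_{k+1}=O(t^2)$ and $q_k^Td_{k+1}=O(t^2)$. In
$$Ad_{k+1}=Bd_{k+1}+\ell_k(q_k^Td_{k+1})q_k+z_{k+1}q_{k+1},$$
every coordinate except the $(k+1)$st is therefore $O(t^2)$.

Also $p_{k+1}=O(t^2)$ and $\|d_{k+1}\|_A\ge(1-\theta_k)\|g_{k+1}\|_A$, so $\alpha_{k+1}=O(t^{-2})$. Thus all coordinates of $g_{k+2}$ except the $(k+1)$st stay bounded. The last identity in (2.2) now gives
$$g_{k+2}=(1-\chi)Gt\,e_{k+1}+o(t).$$
Hence $r_{k+1}\to-\chi/(1-\chi)$, and (2.5) completes the proof. □

**Theorem 3.3.** *Let $(\mu,\omega)\in T\setminus\{(0,0)\}$ and $0<\delta<1$, and let $\gamma$ be arbitrary.*

*(i) If $\delta\le\delta^*(\mu,\omega)$, the method is well defined on every strongly convex quadratic from every nonstationary starting point. There is $\varepsilon=\varepsilon(\mu,\omega,\delta)>0$ such that*
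$$f(x_{k+2})-\min f\le\Big(1-\varepsilon\frac\kappa\tau\Big)\big(f(x_k)-\min f\big)\qquad\text{for all }k.$$

*(ii) If $\delta>\delta^*(\mu,\omega)$, there are a strongly convex quadratic and a starting point for which the method stalls.*

**Proof.** (i) We may take $f(x)=\frac12x^TAx$. By Lemma 3.1, $X\le X_0$, so $\Lambda=1/(1-\theta(C))$ is finite. We claim that
$$C_-<c_k<C,\qquad 0<\lambda_k\le\Lambda. \tag{3.7}$$
This holds for $k=1$, where $c_1=\lambda_1=1$. Assume it for $k$. Then $D_k>0$ and $\theta_k<\theta(C)<1$. Lemma 2.3 gives $d_{k+1}\ne0$ and $0<\lambda_{k+1}\le\Lambda$.

If $c_k\le0$, then $\chi_k\le0$ and so $0\le r_k<1$. By (2.5),
$$C_-<F(c_k)\le c_{k+1}\le1.$$
If $c_k>0$, then $0<\chi_k<X\le X_0$ and $0<F(c_k)-1<C-1$. By (2.3), (2.5) and (3.2),
$$C>c_{k+1}>1-(C-1)\frac{X_0}{1-X_0}=C_-.$$
This proves (3.7).

By (2.6), $\|d_k\|_A\le L\|g_k\|_A$, where $L=1-\theta(C_-)>1$. Since $\|g_k\|_A^2\le\tau N_k$ and $N_k\ge2\kappa f(x_k)$, (2.2) gives
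$$f(x_{k+1})\le\Big(1-\frac{\delta c_k^2}{L^2}\,\frac\kappa\tau\Big)f(x_k).$$
Choose $\bar c\in(0,1/2]$, depending only on $\mu,\omega,\delta$, such that $\delta\bar c\Lambda\le1/2$ and $|F-1|\le1/2$ on $[-\bar c,\bar c]$. If $|c_k|\le\bar c$, then $|r_k|\le1$ and so $c_{k+1}\ge1/2$. Thus $\max(|c_k|,|c_{k+1}|)\ge\bar c$ for every $k$, and we may take $\varepsilon=\delta\bar c^2/L^2$.

(ii) Now $X>X_0$. Fix $X_1$ with $X_0<X_1<\min(1,X)$. We build a matrix (3.5) in four steps.

*Step 1: approach $C$.* Starting from $c_1=1$, Lemma 3.2(i) lets us arrange
$$\tfrac12\big(c_k+F(c_k)\big)<c_{k+1}<C$$
at successive steps. By (3.1), such a sequence increases to $C$. By the definition of $X$ and (3.2), we reach an index $m$ with
$$\frac{\delta F(c_m)}{1-\theta_m}>X_1,\qquad 1-\big(F(F(c_m))-1\big)\frac{X_1}{1-X_1}<C_-.$$

*Step 2: jump below $C_-$.* Since $\delta F(c_m)<\delta C\le1$, some $\chi\in(X_1,1)$ is allowed in Lemma 3.2(ii). Taking $t_m$ large gives $1<c_{m+1}<C$ and $c_{m+2}<C_-$.

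*Step 3: reach $-a/b$.* While $-a/b<c_k<C_-$, use Lemma 3.2(i) to arrange $c_{k+1}<\frac12(c_k+F(c_k))$. By (3.1), the function $c-F(c)$ has a positive lower bound on $(-a/b,c_{m+2}]$ whenever this interval is nonempty. Hence there is a first index $n\ge m+2$ with $c_n\le-a/b$. Take this $n$ as the dimension.

*Step 4: shoot.* Keep all the parameters fixed except $s=t_{m+1}$, which now ranges over $[1,\infty)$. The states $(g_k,d_k)$ with $k\le m+1$ do not change. As $\theta_{m+1}<1$, Lemma 2.3 gives $h_{m+2}<0$ for every $s$.

Apply Lemma 2.4 from index $m+2$. By Step 3, $s=1$ belongs to $V$. By Lemma 3.2(i), $c_{m+2}\to F(c_{m+1})>0$ as $s\to\infty$, so large $s$ belong to $U$. Some $s$ therefore gives a stalled run. □

**Remark 3.4.** The excluded member $(0,0)$ cannot stall on a strongly convex quadratic. Indeed, $g_k\to\bar g\ne0$ would imply $\beta_k\to0$ and $d_k\to-\bar g$, and then $\alpha_kd_k$ would have a nonzero limit. In contrast, every member $(\mu,0)$ with $0<\mu<1$ stalls on some quadratic for every $\delta\in(0,1)$.

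### Small damping factors

We now allow $\delta$ to depend on the condition number, as in (1.5). The sufficient condition below follows from a standard small-step induction; compare [3] for the Polak–Ribière–Polyak method. The main point is that its factor $1-\mu$ is necessary.

**Theorem 3.5.** *Let Assumption 2.1 hold, and let $(\mu,\omega)\in T$, $0\le\gamma\le1/3$ and*
$$0<\delta\le\frac{(1-\mu)\kappa}{3\tau}.$$
*Until the minimizer is reached, we have $D_k>0$, $\|d_k+g_k\|\le\frac12\|g_k\|$ and*
$$f(x_{k+1})-\min f\le(1-\delta\kappa/\tau)\big(f(x_k)-\min f\big).$$

**Proof.** Keep the notation $N_k=\|g_k\|^2$ and $p_k=-g_k^Td_k$. Suppose that $\|d_k+g_k\|\le\frac12\|g_k\|$, as holds for $k=1$. Then $0<p_k\le\frac32N_k$ and $p_k^2\ge\frac34N_k\|d_k\|^2$.

Lemma 2.2 gives $\alpha_k>0$, so $d_k^Ty_k\ge0$. It also gives
$$\|y_k\|\,\|d_k\|\le\tau\alpha_k\|d_k\|^2\le\tfrac13(1-\mu)p_k.$$
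On the other hand,
$$D_k\ge(1-\mu-\omega)N_k+\omega p_k\ge\tfrac23(1-\mu)p_k.$$
Thus $\|\beta_kd_k\|\le\frac12\|g_{k+1}\|$, which closes the induction. Finally,
$$f(x_k)-f(x_{k+1})\ge\alpha_kp_k-\frac\tau2\alpha_k^2\|d_k\|^2\ge\frac56\alpha_kp_k\ge\frac{5\delta}{8\tau}N_k,$$
and $N_k\ge2\kappa(f(x_k)-\min f)$. □

For the converse, we return to $f(x)=\frac12x^TAx$ and replace $\theta_k$ in (2.4) by a constant $\vartheta\in[0,1)$:
$$g_{j+1}=g_j+\frac{\delta p_j}{\|d_j\|_A^2}Ad_j,\qquad d_{j+1}=-g_{j+1}+\vartheta P_jg_{j+1},\qquad d_1=-g_1\neq0. \tag{3.8}$$
As in Lemma 2.3, neither $g_j$ nor $d_j$ can vanish, so this recursion is always defined.

**Lemma 3.6.** *Suppose that $g_1\ne0$ is not an eigenvector of $A$. There is $M_0\ge2$ with the following property. For every sufficiently small $\delta$, there are $M\in[M_0,2M_0]$ and an index $k$ such that (3.8) with $\vartheta=M/(M+1)$ has $p_k<0$.*

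**Proof.** The idea is that the deviation of $d_j$ from the gradient line is multiplied by about $-M$ at each step, while the gradient hardly moves. All constants in $O(\cdot)$ depend only on $A$ and $g_1$.

Let $m_i=g_1^TA^ig_1$. By the strict Cauchy–Schwarz inequality, $m_0m_2>m_1^2$. Put
$$\zeta=\frac{m_0}{m_1}\Big(Ag_1-\frac{m_2}{m_1}g_1\Big),\qquad R=\frac{2m_1^2}{m_0m_2-m_1^2},$$
so that $R\,g_1^T\zeta=-2m_0$.

Given $M_0\ge2$, let $k$ be the largest odd integer with $\delta M_0^{k-1}\le R$. Define $M$ by
$$\delta M^{k-1}=R.$$
For small $\delta$ we have $M\in[M_0,2M_0]$ and $k=O(\log(1/\delta))$. Since $\|y_j\|\le\delta(\tau/\kappa)\|g_j\|$,
$$g_j=g_1+O(\delta\log(1/\delta))\qquad(j\le k). \tag{3.9}$$

When $g^TAd\ne0$, define
$$S(g,d)=\frac{\|g\|_A^2}{g^TAd}\,d-g.$$
This is the vector $A$-orthogonal to $g$ for which $d$ is parallel to $g+S(g,d)$. Put $\eta_j=S(g_j,d_j)$ and $\xi_j=S(g_{j+1},d_j)$, so that $\eta_1=0$.

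The map $S$ is smooth and is unchanged by rescaling $d$. So for small $\delta$, whenever $j<k$ and $\|\eta_j\|\le1$, the vector $\xi_j=S(g_{j+1},g_j+\eta_j)$ is defined and
$$\xi_j=\eta_j+w_j,\qquad\|w_j\|\le L\delta, \tag{3.10}$$
where $L$ depends only on $A$ and $g_1$. Expanding $S(g_2,g_1)$ with $g_2=g_1-\delta(m_0/m_1)Ag_1$ gives $w_1=\delta\zeta+O(\delta^2)$.

Let $\nu_j=\|\xi_j\|_A^2/\|g_{j+1}\|_A^2$. Then $P_jg_{j+1}=(g_{j+1}+\xi_j)/(1+\nu_j)$, so
$$-d_{j+1}=\frac{(1-\vartheta+\nu_j)g_{j+1}-\vartheta\xi_j}{1+\nu_j}.$$
Thus $-d_{j+1}$ is a positive multiple of $g_{j+1}+\eta_{j+1}$, and
$$\eta_{j+1}=-\frac{M\xi_j}{1+(M+1)\nu_j}. \tag{3.11}$$

Take $M_0\ge2LR$. Induction using (3.10) and (3.11) shows that, for $j<k$,
$$\|\eta_j\|,\ \|\xi_j\|\le L\delta(1+M+\dots+M^{j-1})\le2L\delta M^{j-1}\le2LR/M\le1.$$
So (3.10) applies at all these indices, and (3.11) becomes
$$\eta_{j+1}=-M(\eta_j+w_j+w_j'),\qquad w_j'=O(M\|\xi_j\|^3)=O(\delta^3M^{3j-2}).$$
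Hence $\eta_k=\sum_{j<k}(-M)^{k-j}(w_j+w_j')$.

As $k$ is odd, $w_1$ contributes $R\zeta+O(\delta)$ to this sum. The other $w_j$ contribute $O(\delta M^{k-2})=O(1/M)$. The $w_j'$ contribute $O(\delta^3M^{3k-4})=O(1/M)$. With (3.9), we obtain
$$g_k^T(g_k+\eta_k)=-m_0+O(1/M_0)+O(\delta\log(1/\delta)).$$
This is negative when $M_0$ is chosen large and then $\delta$ is small. It has the sign of $p_k$. □

**Theorem 3.7.** *Let $f(x)=\frac12x^TAx$ with $A$ positive definite, and suppose that $g_1\ne0$ is not an eigenvector of $A$. There are $\varepsilon,\delta_0>0$, depending on $A$ and $g_1$, with the following property. For every $\delta\in(0,\delta_0)$ there are constants $\mu>0$ and $\omega\ge\varepsilon\delta$, with $\mu+\omega<1$, for which the run from $x_1$ stalls, whatever the value of $\gamma$.*

**Proof.** Take $M$ and $k$ from Lemma 3.6. In (3.8), the numbers $p_1,\dots,p_k$ are rational functions of $\vartheta$ that are positive at $\vartheta=0$. They therefore have finitely many zeros. After changing $M$ slightly within $(M_0/2,3M_0)$, and lowering $k$ if necessary, we may assume that $p_j>0$ for $j<k$ and $p_k<0$.

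Put $\omega_1=\delta/(M\rho)\ge\delta/(3M_0)$. At the boundary point $(\mu,\omega)=(1-\omega_1,\omega_1)$ we have $a=0$ and $\delta/b=M/(M+1)$. By (2.4), the method there coincides with (3.8) up to index $k$. Since $D_j=bp_j$, it has $D_j>0$ for $j<k$ and $D_k<0$. By continuity, these signs persist at $(1-a-\omega_1,\omega_1)$ for some small $a$ with $0<a<\min(1/M,1/2)$.

For small $\delta$ we have $\omega_1<1/2$. Consider the segment
$$\Sigma=\{(1-a-\omega,\omega):\ \omega_1\le\omega\le1/2\}.$$
On it, $b=\delta+\omega\rho-a\delta>\delta$. Hence $D_j>0$ implies $\theta_j=\delta p_j/D_j<1$.

Let $m\ge2$ be the least index such that $D_m\le0$ at some point of $\Sigma$. By Lemma 2.3, the states up to index $m$ are defined and continuous on all of $\Sigma$, and $h_m<0$ there.

Apply Lemma 2.4 from index $m$. The segment meets $V$ by the choice of $m$. If $\delta\le\kappa/(6\tau)$, Theorem 3.5 gives $p_m>0$ at the endpoint $\omega=1/2$, so the segment also meets $U$. It therefore contains a stalled run, and we may take $\varepsilon=1/(3M_0)$. □

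For a fixed quadratic and starting point, Theorems 3.5 and 3.7 show that these stalled runs have $1-\mu$ of exact order $\delta$. The last theorem also captures the dependence on the condition number.

**Theorem 3.8.** *There are absolute constants $K,\delta_1>0$ with the following property. Let $Q\ge2$, $0\le\gamma\le1/3$ and $0<\delta<\delta_1/Q$. Then there are a function on $\mathbb R^2$ satisfying Assumption 2.1 with $\tau/\kappa=Q$, a starting point, and a pair $(\mu,\omega)$ in the interior of $T$, such that*
$$\delta\le K(1-\mu)\kappa/\tau$$
*and the method stalls.*

**Proof.** Fix $A=\operatorname{diag}(1,2)$ and $x_1=(1/2,1/2)^T$, so that $\|x_1\|_A<1$. Take $\varepsilon$ and $\delta_0$ from Theorem 3.7. Put $\delta_1=2\delta_0$ and $\eta=2/Q$. Let $\Sigma$ and $m$ be the segment and index constructed in that proof for the damping factor $\delta/\eta<\delta_0$.

Let $H$ be the Huber function, equal to $\frac12\|x\|_A^2$ for $\|x\|_A\le1$ and to $\|x\|_A-\frac12$ otherwise. For $s>0$ define
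$$f_s(x)=\frac1s\Big[\frac\eta2\|x\|_A^2+(1-\eta)H(x)\Big].$$
Both $H$ and $\frac12\|\cdot\|_A^2-H$ are convex. So $f_s$ satisfies Assumption 2.1 with $\kappa=\eta/s$ and $\tau=2/s$.

Put $J(x,d)=E_H(x,d)/\|d\|_A^2$. By (2.1), $0\le J\le1$. Since $H$ is 1-Lipschitz in the $A$-norm, the definition of $E_H$ also gives
$$J(x,d)\le\frac{2+12\gamma}{\|d\|_A}\le\frac6{\|d\|_A}. \tag{3.12}$$

On the unit $A$-ball, $f_s(x)=\|x\|_A^2/(2s)$. Rescale the gradients and directions by $\tilde g_k=sg_k$ and $\tilde d_k=sd_k$. In these variables, the method on $f_s$ is the method on $\frac12x^TAx$ with damping factors
$$\delta_k=\frac{\delta}{\eta+(1-\eta)J(A^{-1}\tilde g_k,\tilde d_k/s)}\in[\delta,\delta/\eta]\subset(0,1).$$
This identification holds at every step, because (2.2) keeps the iterates in the ball. By (3.12), the damping function extends continuously to $s=0$, with the constant value $\delta/\eta$.

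Since $\Sigma$ is compact, there is $s_0>0$ such that the states up to index $m$ are defined and continuous on $\Sigma\times[0,s_0]$, with $h_m<0$. Apply Lemma 2.4 on this product. The open sets $U$ and $V$ both meet $\Sigma\times\{0\}$. Hence they both meet $\Sigma\times\{s\}$ for small $s>0$, and this connected set contains a stalled run.

On $\Sigma$ we have $1-\mu>\omega\ge\varepsilon\delta Q/2$, so $K=2/\varepsilon$ has the required property. □

## 4. A numerical example and discussion

Lemma 2.4 reduces the verification of a counterexample to a few steps of arithmetic. Take
$$A=\operatorname{diag}(1,9),\qquad x_1=(3,1/9)^T,\qquad\delta=0.009,\qquad\gamma=0.01,\qquad\mu=0.9995.$$
These values satisfy (1.5). Let $\omega$ range over $[0.0004,0.00049]$, so that $a\in[10^{-5},10^{-4}]$.

The first denominator $D_1=0.094955$ does not depend on $\omega$. Neither do the following quantities:
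$$\alpha_1=0.005,\qquad g_2=(2.985,\ 0.955)^T,\qquad d_2\approx(-0.212634,\ -0.030878)^T,$$
$$p_2\approx0.664201,\qquad g_3\approx(2.961371,\ 0.924119)^T.$$
Equations (2.2) and (2.5) give
$$D_2\approx0.00630693+9.15805\,a,\qquad p_3\approx9.62372-0.0648425/D_2.$$
Throughout the interval we have $D_2>\delta p_2>0$, so $\theta_2<1$ and $h_3<0$. At the endpoints we find:

| $\omega$ | $D_2$ | $p_3$ | Sign of $D_3$ | Set in Lemma 2.4 |
|---|---|---|---|---|
| 0.00040 | 0.0072227 | 0.646 | + | $U$ |
| 0.00049 | 0.0063985 | −0.510 | − | $V$ |

Hence some $\omega\in(0.0004,0.00049)$ gives an infinite run in which $f(x_k)$ strictly decreases, $x_k$ converges, and $\|g_k\|>3.1$ for every $k$.

The experiments in [1] use $(\mu,\omega)=(0.5,0.4)$ and $\delta=0.75$. For this pair, (1.6) and (1.7) give $u\approx1.846$ and $\delta^*\approx0.102$. The implemented method therefore stalls on some strongly convex quadratic.

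On a quadratic, (1.4) equals the Sun–Zhang stepsize with $Q_k=A$. So Theorems 3.3 and 3.7 and the example above also apply to the recursion (1.2)–(1.3) with that stepsize. They do not apply to the sign-corrected method of [5], in which $D_k$ is a sum of nonnegative terms.

The stalled runs are found by shooting, and we do not claim that they occur for an open set of starting points. They do rule out any uniform complexity bound. Finitely many iterates depend continuously on $x_1$. Thus, with the function and parameters of a stalled run fixed, for every $k$ there is an open set of starting points whose first $k$ gradients exceed a positive bound independent of $k$. Two questions remain open here: the exact threshold for a prescribed condition number, and the best constant in Theorem 3.5.
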